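\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Mult}{\mathrm{Mult}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}
\title{Bahadur Efficient Tests of Fit for an Arbitrary Number of Cells}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal Bahadur exponent of a multinomial test of fit is determined without any condition on the number of observations per cell, and one mixture version of the likelihood ratio statistic is shown to attain it. For every hypothesis and every alternative, a test based on this statistic needs at most an arbitrarily small fraction more observations than the best test that knows the alternative up to rearrangement. The only requirement is that the exponent of the significance level exceeds a power of a logarithm. For equiprobable cells the exact efficiencies of all power divergence statistics of positive order $\alpha$ are also found. If the number of observations per cell has a finite positive limit, then no order is best. Each order $\alpha\le1$ is efficient precisely against a family of tilted log-stable alternatives of index $\alpha$, and the efficiency of the likelihood ratio statistic can be arbitrarily small. If the number of observations per cell tends to zero, then the classical ranking is reversed: the orders $\alpha<1$ are always efficient, while the orders $\alpha\ge1$ lose efficiency at explicit thresholds.
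\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{ests} of fit usually work with grouped data. A sample of $n$ independent observations is sorted into $k$ cells, and the vector of counts $\mathbf X=(X_1,\dots,X_k)$ has a multinomial distribution $\Mult(n,P)$. The hypothesis is $\HH:P=Q$ for a given $Q=(q_1,\dots,q_k)$. The standard tools are the power divergence statistics \cite{RC}
\[
\hat D_\alpha=\sum_{j=1}^k q_j\,\phi_\alpha\Big(\frac{X_j}{nq_j}\Big),\qquad
\phi_\alpha(y)=\frac{y^\alpha-\alpha(y-1)-1}{\alpha(\alpha-1)},\qquad \phi_1(y)=y\ln y-y+1 .
\]
The orders $\alpha=1/2,\,1,\,2$ give the Freeman--Tukey, likelihood ratio and Pearson statistics. Following Bahadur, a statistic $T$ is judged by how large the exponent of its attained level,
\[
Z(T)=-\ln \PP_\HH(T\ge t)\big|_{t=T(\mathbf X)},
\]
becomes under the alternative.

For fixed $k$ the likelihood ratio statistic is optimal \cite{Hoeffding}. Its exponent is $nD(P\|Q)$, where $D$ is the information divergence. Quine and Robinson \cite{QR} compared it with the Pearson statistic for growing $k$. Harremo\"es and Vajda \cite{HV08,HV10} asked for the best order $\alpha$. Under conditions which imply $n/k\to\infty$ they showed that $\hat D_1$ keeps the exponent $nD(P\|Q)$, that an order $\alpha<1$ yields only $n$ times the R\'enyi divergence, and that for uniform $Q$ the orders $\alpha>1$ are infinitely less efficient. When $n/k$ stays bounded, the cell probabilities cannot be estimated and $nD(P\|Q)$ is no longer the right target. Much is known there about worst case alternatives at a prescribed distance \cite{Barron,HM,GP,DMVW,Zhang}. For individual alternatives and uniform $Q$, Blanc, Canonne and Waingarten \cite{BCW} found a test whose sample size is optimal up to a polylogarithmic factor.

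Here we find the best exponent and a statistic which attains it. For uniform $Q$ they are
\begin{equation}\label{intro}
I=k\,D\Big(\frac1k\sum_{j=1}^k\Po_{np_j}\,\Big\|\,\Po_{n/k}\Big),\qquad
K=\sup_F\sum_{j=1}^k\ln\frac{\int\Po_\nu(X_j)\,F(d\nu)}{\Po_{n/k}(X_j)},
\end{equation}
where $\Po_\nu$ is the Poisson law and $F$ ranges over the distributions on $[0,\infty)$. The statistic $n\hat D_1$ fits a separate Poisson mean to each cell, whereas $K$ fits only the distribution of these means. Theorem~\ref{main} shows that $Z(K)/I\to1$, and that no test does better against the permutations of $P$, for all sequences $k$ and $P$ with $I/\ln^3(nk)\to\infty$. The alternatives may approach the hypothesis, concentrate on a few cells, or have unbounded likelihood ratios. Theorem~\ref{general} extends the optimality to arbitrary $Q$ and states it in terms of sample sizes.

With $I$ as the benchmark we then return to the power divergences. Theorems~\ref{sparse}--\ref{verysparse} give their exact efficiencies in the range not covered by \cite{HV10} and show that the ranking found there does not persist. Earlier work is compared with these results in the Appendix.

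\section{Basic model}

\paragraph{Convention} All limits are for $n\to\infty$. The number $k\ge2$ and the distributions $P,Q$ may depend on $n$ in any way, with $q_{\min}=\min_jq_j>0$. Probabilities and the symbols $o_p,O_p$ refer to $P$ unless $\HH$ is indicated. Positive constants $c,C$ may change from line to line and may depend on fixed parameters such as $\varepsilon$, but not on $n$. We write
\[
\lambda_j=nq_j,\qquad \nu_j=np_j,\qquad r_j=p_j/q_j,\qquad \Lambda=\ln(n/q_{\min}).
\]
Thus $\Lambda\ge\ln(nk)>1$ for $n\ge2$, and $r_j\le e^\Lambda$.

\begin{definition}
The \emph{strata} of $Q$ are the maximal sets of cells on which $q_j$ is constant, and $m$ is their number. A \emph{rearrangement} of $P$ is a distribution $P^\pi=(p_{\pi(j)})$, where the permutation $\pi$ preserves each stratum. A statistic invariant under all such $\pi$ is \emph{symmetric}. The \emph{average power} of a test is its power against $P^\pi$ averaged over all such $\pi$.
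\end{definition}

Every divergence statistic is symmetric, and the power of a symmetric test equals its average power. Tests may be randomized.

\begin{definition}
For a stratum $B$ let $\lambda_B$ be the common value of $\lambda_j$, and let $M_B=|B|^{-1}\sum_{j\in B}\Po_{\nu_j}$. For a distribution $F$ on $[0,\infty)$ let $M_F=\int\Po_\nu F(d\nu)$. We put $I=\sum_BI_B$ and $K=\sum_BK_B$, where
\[
I_B=|B|\,D(M_B\|\Po_{\lambda_B}),\qquad K_B=\sup_F\sum_{j\in B}\ln\frac{M_F(X_j)}{\Po_{\lambda_B}(X_j)} .
\]
The \emph{efficiency} $\eff(T)$ of a statistic is the limit in probability of $Z(T)/I$.
\end{definition}

The statistic $K$ is symmetric and does not involve $P$. For uniform $Q$ we have $m=1$ and recover (\ref{intro}). Two assumptions will be used separately.

\medskip
\noindent\textbf{A1:} The sequence $v=v_n$ satisfies $v\ge I$ and $v/(m\Lambda^3)\to\infty$.

\smallskip
\noindent\textbf{A2:} $Q$ is uniform. The distributions $G_n=k^{-1}\sum_j\delta_{kp_j}$ converge weakly to some $G\ne\delta_1$, and each moment of $G_n$ is bounded in $n$.
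\medskip

The main case of \textbf{A1} is $v=I$. Assumption \textbf{A2} is needed only in Section~\ref{secpower}. Every $G\neq\delta_1$ on $[0,\infty)$ with mean one and finite moments occurs in it: use the quantile function of $G$ as a density on $[0,1]$, and take $k$ cells of equal length.

Let $d(a,b)=b\,\phi_1(a/b)=D(\Po_a\|\Po_b)$. The sequence $\Po_x(x)$ is decreasing, and
\begin{equation}\label{stirling}
\Po_\nu(x)=\Po_x(x)\,e^{-d(x,\nu)},\qquad \Po_x(x)\ge\frac1{e\sqrt x}\ge e^{-\sqrt x}\quad(x\ge1).
\end{equation}
A star, as in $\PP^*$ and $\E^*$, indicates that the counts are independent Poisson variables with unchanged means. Conditioning them on the total $n$ gives the multinomial law, so every event $E$ satisfies
\begin{equation}\label{depois}
\PP(E)\le \PP^*(E)/\Po_n(n)\le e\sqrt n\;\PP^*(E).
\end{equation}
Finally, comparison of the two sides at $0$, $1$ and $\infty$ shows that
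\begin{equation}\label{elem}
\max(y,\sqrt y)\ln^2y\le C(1+\ln_+y)\,\phi_1(y),\qquad y\ge0 .
\end{equation}

\section{Consistency}

Choose $F$ in the definition of $K_B$ to be the empirical distribution of $(\nu_j)_{j\in B}$. This gives
\begin{equation}\label{KS}
K\ge S=\sum_{j=1}^kU_j,\qquad U_j=\ln\frac{M_B(X_j)}{\Po_{\lambda_B}(X_j)}\quad(j\in B).
\end{equation}
Clearly $\E^*S=I$. We show that $S$ is consistent for $I$ without any regularity of the alternative.

\begin{theorem}\label{consistency}
Under \textbf{A1}, $S=I+o_p(v)$.
\end{theorem}

\begin{IEEEproof}
Fix $0<\varepsilon\le1/4$. By (\ref{depois}) it is enough to prove $\PP^*(|S-I|>7\varepsilon v)=O(1/n)$. Write $U_j=L_j+V_j$ with
\[
L_j=\ln\frac{\Po_{\nu_j}(X_j)}{\Po_{\lambda_j}(X_j)},\qquad V_j=\ln\frac{M_B(X_j)}{\Po_{\nu_j}(X_j)} .
\]
Then $V_j\ge-\ln k\ge-\Lambda$ and $\E^*e^{V_j}\le1$, so $-\Lambda\le\E^*V_j\le0$. The mean of $L_j$ is $d_j=d(\nu_j,\lambda_j)$. For $|t|\le1/(2\Lambda)$, the bound $r_j\le e^\Lambda$ and (\ref{elem}) give
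\begin{equation}\label{mgf}
\ln\E^*e^{t(L_j-d_j)}=\nu_j(r_j^t-1-t\ln r_j)\le t^2\lambda_j\max(r_j,\sqrt{r_j})\ln^2r_j\le Ct^2\Lambda d_j .
\end{equation}
(If $\nu_j=0$, then $L_j$ is constant.) Call the cell $j$ \emph{far} if $d_j>\Lambda/\varepsilon$, and \emph{near} otherwise.

\emph{Far cells.} Let $k'$ be their number and $D'$ the sum of their $d_j$, so that $\Lambda k'\le\varepsilon D'$. Since $\sum_{j=1}^k\E^*e^{-U_j}\le k$,
\[
\sum_{\rm near}\E^*U_j\ge\sum_{\rm near}(1-\E^*e^{-U_j})\ge-k' .
\]
Hence $I\ge D'-\Lambda k'-k'\ge D'/2$. Thus $D'\le2v$ and $\Lambda k'\le2\varepsilon v$. Using (\ref{mgf}) with $t=\pm c/\Lambda$ and $c$ small, we obtain
\[
\PP^*\Big(\Big|\sum_{\rm far}(L_j-d_j)\Big|>\varepsilon v\Big)\le2e^{-cv/\Lambda}.
\]
The sum $\sum_{\rm far}V_j$ is at least $-2\varepsilon v$, its mean lies in $[-2\varepsilon v,0]$, and it exceeds $\varepsilon v$ with probability at most $e^{-\varepsilon v}$. So $\sum_{\rm far}U_j$ is within $5\varepsilon v$ of its mean with probability $1-O(1/n)$.

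\emph{Near cells.} Here (\ref{mgf}) gives $\E^*e^{|L_j|/(2\Lambda)}\le C$. Also $\E^*e^{|V_j|/(2\Lambda)}\le e^{1/2}+1$. By the Schwarz inequality, $\E^*e^{|U_j|/(4\Lambda)}\le C$. With $A=16\Lambda^2$ it follows that
\[
\PP^*(|U_j|>A)\le Ce^{-4\Lambda},\qquad \E^*\big[|U_j|;\,|U_j|>A\big]\le C\Lambda e^{-2\Lambda}.
\]
Replace $U_j$ by $U_j'=U_j1_{\{|U_j|\le A\}}$. Since $k\le e^\Lambda/n$, this changes the sum with probability $O(1/n)$ and changes its mean by $O(1)$. Applying (\ref{elem}) to $y=M_B(x)/\Po_{\lambda_B}(x)$, we get
\[
\sum_{\rm near}\E^*U_j'^2\le\sum_B|B|\sum_x\Po_{\lambda_B}(x)\,y\ln^2y\;1_{\{\ln y\le A\}}\le C\Lambda^2I .
\]
By Bernstein's inequality, $\sum_{\rm near}U_j'$ deviates from its mean by more than $\varepsilon v$ with probability at most $2e^{-cv/\Lambda^2}$. This is $O(1/n)$ by \textbf{A1}.
\end{IEEEproof}

\section{Bahadur efficiency}

Two lemmas prepare the main theorem. The first shows that the maximization over $F$ costs almost nothing under the hypothesis, whatever the number of observations per cell.

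\begin{lemma}\label{null}
For each $0<\varepsilon<1$ there is a constant $C$, depending only on $\varepsilon$, such that for all $n\ge2$, $Q$ and $t$,
\[
\PP_\HH(K\ge t)\le\exp\{-(1-\varepsilon)t+Cm\Lambda^2\}.
\]
\end{lemma}

\begin{IEEEproof}
By (\ref{depois}) and Markov's inequality it suffices to prove $\E^*_\HH e^{(1-\varepsilon)K_B}\le e^{C\Lambda^2}$ for each stratum. Put $\lambda=\lambda_B$ and let $X\sim\Po_\lambda$. The Chernoff bound gives $\PP(d(X,\lambda)>u)\le2e^{-u}$. With $A=(\Lambda+\ln(2/\varepsilon))/\varepsilon$, integration by parts yields
\begin{equation}\label{tail}
\E\big[e^{(1-\varepsilon)d(X,\lambda)};\,d(X,\lambda)>A\big]\le(2/\varepsilon)e^{-\varepsilon A}\le1/k .
\end{equation}
The interval $\mathcal J=\{\nu\ge0:d(\nu,\lambda)\le A\}$ lies within distance $R=\sqrt{2\lambda A}+A$ of $\lambda$. Let $\mathcal X$ be the set of its integer points, which is nonempty by (\ref{tail}). Let $\delta=k^{-1}\min_{x\in\mathcal X}\Po_\lambda(x)$. By (\ref{stirling}), $\ln(1/\delta)\le C\Lambda$.

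The entire function $z\mapsto\Po_z(x)=e^{-z}z^x/x!$ satisfies $|\Po_z(x)|\le e^{|z|-\Re z}$. On the disc $|z-\lambda|\le2R$ this is at most $e^{120A}$. Indeed, if $\lambda\ge4R$, then
\[
|z|-\Re z\le(\Im z)^2/(2\Re z)\le4R^2/\lambda\le18A .
\]
If $\lambda<4R$, then $R<\sqrt{8RA}+A$, whence $R\le10A$ and $|z|\le60A$.

By Cauchy's estimate, the first $N$ terms of the Taylor series at $\lambda$ therefore approximate $\Po_\nu(x)$ within $2^{1-N}e^{120A}$, for all $x$ and all $\nu\in\mathcal J$. This error is at most $\delta/4$ for some $N\le C\Lambda$. Thus, in the supremum norm on $\mathcal X$, all $M_F$ with $F$ supported in $\mathcal J$ lie within $\delta/4$ of one linear space of dimension at most $N$. Take a maximal $\delta$-separated set $\mathcal N$ of these mixtures. Their approximants are $\delta/2$-separated and have norm at most $2$, so a comparison of volumes gives $|\mathcal N|\le(1+8/\delta)^N\le e^{C\Lambda^2}$.

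Now let $F$ be arbitrary. The function $\nu\mapsto\Po_\nu(x)$ is unimodal with mode $x$. Hence moving the mass of $F$ to the nearest points of $\mathcal J$ does not decrease $M_F$ on $\mathcal X$. So there is $M\in\mathcal N$ such that, for all $x$,
\[
\frac{M_F(x)}{\Po_\lambda(x)}\le w_M(x)=\begin{cases}M(x)/\Po_\lambda(x)+1/k,&x\in\mathcal X,\\ e^{d(x,\lambda)},&x\notin\mathcal X.\end{cases}
\]
Jensen's inequality and (\ref{tail}) give $\E\,w_M(X)^{1-\varepsilon}\le1+2/k$. Consequently
\[
\E_\HH^*e^{(1-\varepsilon)K_B}\le\sum_{M\in\mathcal N}\big(\E\,w_M(X)^{1-\varepsilon}\big)^{|B|}\le e^2|\mathcal N| ,
\]
as required.
\end{IEEEproof}

The second lemma shows that the counts under a random rearrangement are nearly independent on the scale of $I$. Let $\bar{\mathbf P}$ be the average of $\Mult(n,P^\pi)$ over $\pi$, and let $\mathbf M=\prod_BM_B^{\otimes B}$.

\begin{lemma}\label{mixture}
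For all $n\ge2$, $P$ and $Q$, we have $D(\bar{\mathbf P}\|\mathbf M)\le C\Lambda\big(\sqrt{mI}+m\sqrt\Lambda\big)$.
\end{lemma}

\begin{IEEEproof}
Draw $\pi$ uniformly and then $\mathbf X$ from $\Mult(n,P^\pi)$. Write $\MI$ for mutual information and $\Bin_j$ for the binomial law with parameters $n,p_j$. The subscript ${<}i$ denotes the first $i-1$ coordinates. Given $\pi_{<i}$, the vector $X_{<i}$ is independent of $\pi$. Hence
\[
\MI(X_i;X_{<i})\le\MI(X_i;\pi_{<i})+\MI(X_i;X_{<i}\mid\pi_{<i})\le\MI(X_i;\pi_{<i})+\MI(X_i;X_{<i}\mid\pi).
\]
The last terms sum over $i$ to $D(\Mult(n,P)\|\prod_j\Bin_j)$. For $i\in B$ the law of $X_i$ is $\bar M_B=|B|^{-1}\sum_{j\in B}\Bin_j$, and convexity gives $|B|D(\bar M_B\|M_B)\le\sum_{j\in B}D(\Bin_j\|\Po_{\nu_j})$. Moreover,
\[
D\Big(\Mult(n,P)\Big\|\prod_j\Bin_j\Big)+\sum_jD(\Bin_j\|\Po_{\nu_j})=D\Big(\Mult(n,P)\Big\|\prod_j\Po_{\nu_j}\Big)=-\ln\Po_n(n).
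\]
The chain rule therefore gives
\begin{equation}\label{chain}
D(\bar{\mathbf P}\|\mathbf M)\le\ln(e\sqrt n)+\sum_i\MI(X_i;\pi_{<i}).
\end{equation}

Let $i\in B$, and let $a$ be the number of cells of $B$ with index at least $i$. Given $\pi_{<i}$, the law of $X_i$ is the average of $\Bin_j$ over a uniformly random $a$-element subset of $B$. The variance of this average at a point $x$ is at most $a^{-1}\bar M_B(x)\max_{j\in B}\Bin_j(x)$. Bounding information divergence by $\chi^2$-divergence and summing over $a$, we get
\begin{equation}\label{harm}
\sum_{i\in B}\MI(X_i;\pi_{<i})\le(1+\ln k)\,\sigma_B,\qquad\sigma_B=\sum_x\max_{j\in B}\Bin_j(x).
\end{equation}

It remains to bound $\sigma_B$. Put $\omega=\max_{j\in B}|\sqrt{\nu_j}-\sqrt{\lambda_B}|$. At most one cell has $p_j>1/2$. All other cells satisfy
\[
\Bin_j(x)=\Po_{\nu_j}(x)\Po_{n-\nu_j}(n-x)/\Po_n(n)\le C\,\Po_{\nu_j}(x).
\]
Since $\sum_x|\partial_\nu\Po_\nu(x)|\le\nu^{-1/2}$, integration over the range of the $\nu_j$ gives $\sum_x\max_{j\in B}\Po_{\nu_j}(x)\le1+4\omega$. Thus $\sigma_B\le C(1+\omega)$.

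Let $j$ attain $\omega$, and let $E=\{x:\Po_{\nu_j}(x)\ge\Po_{\lambda_B}(x)\}$. Both $\Po_{\lambda_B}(E)$ and $\Po_{\nu_j}(E^c)$ are at most $\sum_x(\Po_{\nu_j}(x)\Po_{\lambda_B}(x))^{1/2}=e^{-\omega^2/2}$. If $\omega^2\ge2\ln(2k)$, then
\[
|B|M_B(E)\ge\tfrac12\ge ke^{-\omega^2/2}\ge|B|\Po_{\lambda_B}(E),
\]
and the log-sum inequality gives $I_B\ge d(\frac12,ke^{-\omega^2/2})\ge\frac12(\omega^2/2-\ln(2k)-1)$. In every case $\omega^2\le4I_B+C\Lambda$, so $\sigma_B\le C(\sqrt{I_B}+\sqrt\Lambda)$. Insert this in (\ref{harm}) and (\ref{chain}), and use $\sum_B\sqrt{I_B}\le\sqrt{mI}$.
\end{IEEEproof}

\begin{theorem}\label{main}
Assume \textbf{A1}.
\begin{enumerate}
\item For each $\varepsilon>0$, every sequence of tests of size at most $e^{-I-\varepsilon v}$ has average power tending to zero. The tests may depend on $P$.
\item $Z(K)=I+o_p(v)$.
\end{enumerate}
In particular, whenever $I/(m\Lambda^3)\to\infty$, we have $\eff(K)=1$, and every symmetric statistic $T$ satisfies $Z(T)\le(1+o_p(1))Z(K)$.
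\end{theorem}

\begin{IEEEproof}
Let $\ell$ be the log-likelihood ratio of $\bar{\mathbf P}$ to $\Mult(n,Q)$. On vectors with total $n$ we have $\Mult(n,Q)\ge\prod_j\Po_{\lambda_j}$, so
\[
\ell\le S+\ln(\bar{\mathbf P}/\mathbf M).
\]
Since $S$ is symmetric, Theorem~\ref{consistency} holds also under $\bar{\mathbf P}$. The positive part of the second term has $\bar{\mathbf P}$-mean at most $D(\bar{\mathbf P}\|\mathbf M)+1$, which is $o(v)$ by Lemma~\ref{mixture}. The average power of a test of size at most $e^{-I-\varepsilon v}$ is therefore bounded by
\[
\bar{\mathbf P}(\ell>I+\varepsilon v/2)+e^{I+\varepsilon v/2}e^{-I-\varepsilon v}\longrightarrow0 .
\]
This proves the first assertion.

For symmetric $T$ apply it to the test $\{Z(T)\ge I+\varepsilon v\}$. This gives $Z(T)\le I+o_p(v)$, in particular for $T=K$. On the other hand, Lemma~\ref{null}, (\ref{KS}) and Theorem~\ref{consistency} give
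\[
Z(K)\ge(1-\varepsilon)S-Cm\Lambda^2=(1-\varepsilon)I+o_p(v)
\]
for every $\varepsilon\in(0,1)$.
\end{IEEEproof}

To pass from exponents to sample sizes we use a form of the thinning inequality of Yu \cite{Yu}.

\begin{lemma}\label{thin}
For fixed $P$ and $Q$, the ratio $I/n$ is nondecreasing in $n$.
\end{lemma}

\begin{IEEEproof}
Let $B$ be a stratum with cell probability $q$. Choose $j\in B$ uniformly and, given $j$, let $\xi_1,\xi_2,\dots$ be independent with law $\Po_{p_j}$. The likelihood ratio of $(\xi_1,\dots,\xi_n)$ to $\Po_q^{\otimes n}$ depends only on the sum. Hence
\[
D(M_B\|\Po_{nq})=\sum_{i=1}^n\E\,D\big(\mathrm{law}(\xi_i\mid\xi_{<i})\,\|\,\Po_q\big).
\]
The terms are nondecreasing in $i$ by exchangeability and convexity.
\end{IEEEproof}

A general hypothesis may have as many strata as cells, so we merge cells of nearly equal probability. Fix $0<\eta<1$. Choose $a_j\in(e^{-\eta},1]$ such that $\ln(a_jq_j)$ is an integer multiple of $\eta$, and let $\tilde Q$ be proportional to $(a_jq_j)$. An \emph{$\eta$-rearrangement} of $P$ is the distribution proportional to $(q_jr_{\pi(j)})$, where $\pi$ preserves the strata of $\tilde Q$. It permutes the likelihood ratios only among cells whose hypothetical probabilities agree within a factor $e^\eta$.

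The \emph{thinned $K$-test} with parameters $n,\eta,u$ takes $\lceil e^{5\eta}n\rceil$ observations and independently keeps each one from cell $j$ with probability $a_j$. It rejects if at least $\lceil e^{3\eta}n\rceil$ are kept and the first $\lceil e^{3\eta}n\rceil$ of these give $Z(K)\ge u$ for the hypothesis $\tilde Q$. Its size is at most $e^{-u}$, and it does not depend on $P$.

\begin{theorem}\label{general}
Let $k$, $Q$ and $P$ be arbitrary sequences, and let $u/\Lambda^4\to\infty$. Suppose that some tests with $n$ observations have size at most $e^{-u}$, and that their power averaged over the $\eta$-rearrangements of $P$ is bounded away from zero. Then the power of the thinned $K$-test against $P$ tends to one.

For uniform $Q$ it suffices that $u/\ln^3(nk)\to\infty$, and the test $\{Z(K)\ge u\}$ with $\lceil(1+\eta)n\rceil$ observations has power tending to one.
\end{theorem}

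\begin{IEEEproof}
The kept observations have the law $\tilde P$ proportional to $(\tilde q_jr_j)$, which is $\tilde Q$ under $\HH$. This step can be reversed. If an observation from cell $j$ is kept with probability $e^{-\eta}/a_j$, then $\tilde Q$ becomes $Q$, and each rearrangement of $\tilde P$ becomes the corresponding $\eta$-rearrangement of $P$. In both directions an observation is kept with probability at least $e^{-\eta}$.

Put $n_1=\lceil e^{2\eta}n\rceil$ and $n_2=\lceil e^{3\eta}n\rceil$. Let $I_1,I_2$ be the values of $I$ for the pair $\tilde P,\tilde Q$ at these sample sizes. Reverse thinning of $n_1$ observations leaves at least $n$ with probability tending to one, uniformly in their law. Apply the given test to the first $n$ of them, and accept if there are too few. This is a test of $\tilde Q$ with size at most $e^{-u}$ and average power against $\tilde P$ bounded away from zero.

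The hypothesis $\tilde Q$ has at most $2+\Lambda/\eta$ strata, and $\ln(n_i/\tilde q_{\min})=\Lambda+O(1)$. So \textbf{A1} holds at sample size $n_1$ with $v=I_1+u$. The first part of Theorem~\ref{main} forces $u\le I_1+o(I_1+u)$. By Lemma~\ref{thin},
\[
I_2\ge(n_2/n_1)I_1\ge(e^\eta-o(1))\,u .
\]
The second part, at sample size $n_2$ with $v=I_2$, shows that $Z(K)\ge u$ with probability tending to one. At least $n_2$ observations are kept with probability tending to one, and the first assertion follows. For uniform $Q$ the same argument works without thinning, with $m=1$, $n_1=n$ and $n_2=\lceil(1+\eta)n\rceil$.
\end{IEEEproof}

\begin{example}
Let $Q$ be uniform, so that there is one stratum $B$. Then $nD(P\|Q)-I=\sum_jD(\Po_{\nu_j}\|M_B)$. This is at most $k$ times the entropy of $M_B$, a law with mean $n/k$. Hence
\[
nD(P\|Q)-k\ln\big(e(1+n/k)\big)\le I\le nD(P\|Q).
\]
If $n/k\to\infty$ and $D(P\|Q)\to\Delta>0$, then $I\sim n\Delta$. This is the exponent of $\hat D_1$ found in \cite{HV10}.
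\end{example}

\begin{example}
Let $P'$ be an $\eta$-rearrangement of $P$. Its normalizing constant is $1+\sum_j(q_j-q_{\pi(j)})(r_{\pi(j)}-1)$, which is within $(e^\eta-1)\|P-Q\|_1$ of one. Also $\sum_jq_j|r_{\pi(j)}-1|\ge e^{-\eta}\|P-Q\|_1$. Thus $\|P'-Q\|_1\ge(1-C_0\eta)\|P-Q\|_1$ with an absolute constant $C_0$.

Let $u/\Lambda^4\to\infty$. Suppose that some tests of size $e^{-u}$ with $n$ observations have power bounded away from zero on $\{\|P-Q\|_1\ge(1-C_0\eta)\delta_n\}$. By Theorem~\ref{general}, the power of the thinned $K$-test tends to one uniformly on $\{\|P-Q\|_1\ge\delta_n\}$. So this test is also minimax for every $Q$ and all distances at once, up to factors $1+O(\eta)$ in sample size and distance.
\end{example}

\section{Power divergences in sparse models}\label{secpower}

We now assume \textbf{A2} and write $\lambda_n=n/k$. The statistic $\hat D_\alpha$ is an increasing affine function of
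\[
H=\sum_jh(X_j),\qquad h(x)=h_\alpha(x)=\frac{x^\alpha-x}{\alpha-1},\qquad h_1(x)=x\ln x .
\]
The function $h$ is strictly convex and vanishes at $0$ and $1$, so it is nondecreasing on the integers. We write $\mu(h)$ for its mean under a law $\mu$.

The \emph{profile} of the data is $f=(f_x)$, where $f_x$ is the number of cells with count $x$. It satisfies
\begin{equation}\label{constraints}
f_x\ge0,\qquad\sum_xf_x=k,\qquad\sum_xxf_x=n .
\end{equation}
For any real $f$ satisfying (\ref{constraints}) put $\mathcal D(f)=\sum_xd(f_x,\bar f_x)$, where $\bar f_x=k\Po_{\lambda_n}(x)$. Thus $I=\mathcal D(kM_n)$ with $M_n=\int\Po_{\lambda_nr}G_n(dr)$. Since $f_x\le k$ and $x!\le x^x$,
\begin{equation}\label{term}
d(f_x,\bar f_x)\le f_x\big(x\ln(x/\lambda_n)+\lambda_n\big)+\bar f_x .
\end{equation}

\begin{lemma}\label{profile}
Under $\HH$, an integer vector $f$ satisfying (\ref{constraints}) is the profile with probability at least $\exp\{-\mathcal D(f)-\sum_{x\ge2}\sqrt{f_x}\}$.
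\end{lemma}

\begin{IEEEproof}
The probability equals
\[
\frac{k!}{\Po_n(n)}\prod_x\frac{\Po_{\lambda_n}(x)^{f_x}}{f_x!}=\frac{\prod_x\Po_{\bar f_x}(f_x)}{\Po_k(k)\Po_n(n)}=e^{-\mathcal D(f)}\frac{\prod_x\Po_{f_x}(f_x)}{\Po_k(k)\Po_n(n)} .
\]
As $f_0\le k$ and $f_1\le n$, the factors with $x=0,1$ dominate the denominator. Apply (\ref{stirling}) to the others.
\end{IEEEproof}

We first treat the case $\lambda_n\to\lambda\in(0,\infty)$. Let $\Theta_\alpha=[0,\infty)$ for $\alpha<1$, and $\Theta_1=[0,1]$.

\begin{lemma}\label{family}
Let $0<\alpha\le1$. For each $\theta\in\Theta_\alpha$ there is a unique distribution with mean $\lambda$ of the form
\[
\mu_\theta(x)=\Po_\lambda(x)\exp\{\theta h(x)+\tau(\theta)(x-\lambda)-\psi(\theta)\}.
\]
It has an exponential moment. The function $t(\theta)=\mu_\theta(h)$ is continuous and strictly increasing. For $\alpha<1$ it tends to $\lambda/(1-\alpha)$ as $\theta\to\infty$. Every law $\mu$ with mean $\lambda$ and finite variance satisfies
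\begin{equation}\label{pyth}
D(\mu\|\Po_\lambda)=D(\mu\|\mu_\theta)+\theta\mu(h)-\psi(\theta).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Unless $\alpha=\theta=1$, the series $\sum_x\Po_\lambda(x)e^{\theta h(x)+\tau x}$ converges for all $\tau$. If $\alpha=\theta=1$, its terms are of order $x^{-1/2}(\lambda e^{1+\tau})^x$. It then converges for $\tau<-1-\ln\lambda$, and its sum tends to infinity at the endpoint. In both cases the mean of the normalized terms increases continuously and strictly from $0$ to $\infty$ on the open interval of convergence. This determines $\tau(\theta)$. Continuity in $\theta$ follows from this monotonicity and dominated convergence.

Identity (\ref{pyth}) is immediate. It implies
\[
(\theta-\theta')(t(\theta)-t(\theta'))=D(\mu_\theta\|\mu_{\theta'})+D(\mu_{\theta'}\|\mu_\theta)>0\qquad(\theta\ne\theta').
\]
It also implies $\theta t(\theta)\ge\psi(\theta)\ge\theta\mu(h)-D(\mu\|\Po_\lambda)$. For $\alpha<1$ every law with mean $\lambda$ has $\mu(h)<\lambda/(1-\alpha)$, and laws supported on $0$ and one large integer approach this bound. The limit of $t(\theta)$ follows.
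\end{IEEEproof}

\begin{theorem}\label{sparse}
Assume \textbf{A2} and $n/k\to\lambda\in(0,\infty)$, and let $M=\int\Po_{\lambda r}G(dr)$. Then $I/k\to D(M\|\Po_\lambda)>0$ and $\eff(K)=1$, while
\[
\eff(\hat D_\alpha)=\begin{cases}\displaystyle1-\min_{\theta\in\Theta_\alpha}\frac{D(M\|\mu_\theta)}{D(M\|\Po_\lambda)},&0<\alpha\le1,\\[2ex]0,&\alpha>1.\end{cases}
\]
\end{theorem}

\begin{IEEEproof}
We have $M_n\to M$ pointwise. By (\ref{term}) and the moment bounds, the tails of the series $\mathcal D(kM_n)/k$ are uniformly small. Hence $I/k\to D(M\|\Po_\lambda)$. The limit is positive because a Poisson mixture determines its mixing law. Theorem~\ref{main} gives $\eff(K)=1$.

The average of the binomial laws of the counts also tends to $M$, with bounded moments. The variables $h(X_j)$ have nonpositive covariances, since $\E[h(X_j)\mid X_i]$ is nonincreasing in $X_i$. Thus $\mathrm{Var}\,H=O(k)$, and $H/k\to M(h)$ in probability. The function $\nu\mapsto\Po_\nu(h)$ is strictly convex, as its second derivative is the mean second difference of $h$. So $M(h)$ belongs to the interval $\mathcal T=(t(0),\lambda/(1-\alpha))$ for $\alpha<1$, and to $\mathcal T=(t(0),\infty)$ for $\alpha=1$.

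Let $\alpha\le1$ and $t\in\mathcal T$. Let $\theta_t$ solve $t(\theta)=t$, except that $\theta_t=1$ when $\alpha=1$ and $t>t(1)$. By (\ref{pyth}) with $\mu=\mu_{\theta_t}$,
\begin{equation}\label{J}
J(t)=\max_{\theta\in\Theta_\alpha}\{\theta t-\psi(\theta)\}=D(\mu_{\theta_t}\|\Po_\lambda)+t-t(\theta_t),
\end{equation}
and the maximum is attained at $\theta_t$. The function $J$ is continuous. We claim that
\begin{equation}\label{LD}
-k^{-1}\ln\PP_\HH(H\ge kt)\longrightarrow J(t).
\end{equation}
For the upper bound on the probability take $\theta=\theta_t$ and $\tau=\tau(\theta)$. Since $\sum_jX_j=k\lambda_n$, Markov's inequality and (\ref{depois}) give
\[
\PP_\HH(H\ge kt)\le e\sqrt n\,e^{-k\theta t}\big(\E_\HH^*e^{\theta h(X_1)+\tau(X_1-\lambda_n)}\big)^k=e^{-kJ(t)+o(k)} .
\]

For the lower bound let $\mu=\mu_{\theta_t}$ and fix a large $x_0$. Put $f_x=\lfloor k\mu(x)\rfloor$ for $2\le x\le x_0$ and $f_x=0$ for $x>x_0$. Determine $f_0,f_1$ from (\ref{constraints}); they are positive for large $x_0$ and $n$. As $n\to\infty$ and then $x_0\to\infty$,
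\[
k^{-1}\sum_xh(x)f_x\to\mu(h),\qquad k^{-1}\mathcal D(f)\to D(\mu\|\Po_\lambda).
\]
If $t>\mu(h)$, then $\alpha=1$. In this case include, before determining $f_0$ and $f_1$, one cell whose count $y$ satisfies $y\ln y\sim k(t-\mu(h))$. Since $y=o(k)$, this adds $t-\mu(h)$ to the first limit and, by (\ref{term}), at most the same amount to the second. Lemma~\ref{profile} and (\ref{J}) now show that $\PP_\HH(H\ge k(t-\delta))\ge e^{-k(J(t)+\delta)}$ for every $\delta>0$ and large $n$. Replacing $t$ by $t+\delta$ and letting $\delta\to0$ proves (\ref{LD}).

By monotonicity of the tail and continuity of $J$, we get $Z(\hat D_\alpha)/k\to J(M(h))$ in probability. Identity (\ref{pyth}) with $\mu=M$ gives the stated formula.

For $\alpha>1$ and any $t>0$, use the same construction with $\mu=\Po_\lambda$ and one cell of count $y=O(k^{1/\alpha})$ such that $h(y)\ge kt$. That cell contributes $o(k)$ to $\mathcal D(f)$. Hence $Z(\hat D_\alpha)=o_p(k)$.
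\end{IEEEproof}

Full efficiency thus requires $\mu_\theta$ to be a Poisson mixture. It always is one, because $\theta h_\alpha$ is the cumulant function of a stable law. Precisely, for $0<\alpha\le1$ and $\theta>0$ there is a stable variable $W$ of index $\alpha$, totally skewed to the left, such that
\begin{equation}\label{stablemgf}
\E e^{xW}=e^{\theta h_\alpha(x)},\qquad x\ge0
\end{equation}
(see \cite[Prop.~1.2.12]{ST}, after reflection and translation). For instance, $\alpha=1/2$ gives $W=2\theta-2\theta^2/\zeta^2$ with $\zeta$ standard normal.

\begin{theorem}\label{stable}
In the setting of Theorem~\ref{sparse} let $0<\alpha\le1$.
\begin{enumerate}
\item For each positive $\theta\in\Theta_\alpha$ the formula
\[
G_{\alpha,\theta}(dr)\ \propto\ e^{\lambda r}\,\PP\big(e^{\tau(\theta)+W}\in dr\big)
\]
defines a distribution with mean one and finite moments. We have $\eff(\hat D_\alpha)=1$ if and only if $G$ is one of these distributions. In that case $\eff(\hat D_\beta)<1$ for every other order $\beta>0$.
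\item The infimum of $\eff(\hat D_\alpha)$ over two-point distributions $G$ is zero.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $Y=e^{\tau(\theta)+W}$. By (\ref{stablemgf}),
\[
\E\big[e^{\lambda Y}\Po_{\lambda Y}(x)\big]=\frac{\lambda^x}{x!}\,e^{\tau(\theta)x+\theta h_\alpha(x)},
\]
which is proportional to $\mu_\theta(x)$. Summation over $x$ gives $\E e^{\lambda Y}<\infty$. So $G_{\alpha,\theta}$ exists and $\mu_\theta=\int\Po_{\lambda r}G_{\alpha,\theta}(dr)$. The $i$th factorial moment of $\mu_\theta$ is $\lambda^i\int r^iG_{\alpha,\theta}(dr)$, which gives the claims about moments.

By Theorem~\ref{sparse}, efficiency one means $M=\mu_\theta$ for some $\theta$, and $\theta>0$ because $G\neq\delta_1$. By identifiability this means $G=G_{\alpha,\theta}$. If another order $\beta\le1$ were also efficient, then $\theta h_\alpha-\theta'h_\beta$ would be affine on the integers for some $\theta'>0$. The growth rates of these functions exclude this. Orders $\beta>1$ have efficiency zero.

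For the second assertion take $G=(1-a^{-2})\delta_{a/(a+1)}+a^{-2}\delta_a$, which has mean one, and let $a\to\infty$. Since $h_\alpha\le h_1$ on the integers, $t=M(h)$ satisfies $0<t-t(0)\le C(\ln a)/a$. Hence $\theta_t\to0$. Identity (\ref{pyth}) with $\mu=\Po_\lambda$ gives $\psi(\theta)\ge\theta t(0)$, so
\[
J(t)\le\theta_t\,(t-t(0))=o\big((\ln a)/a\big).
\]
On the other hand, for large $a$ the set $E=\{x\ge\lambda a/2\}$ has $M(E)\ge a^{-2}/2$ and $\Po_\lambda(E)\le e^{-ca\ln a}$. Therefore $D(M\|\Po_\lambda)\ge d(M(E),\Po_\lambda(E))\ge c(\ln a)/a$.
\end{IEEEproof}

It remains to treat $n/k\to0$. The natural scale is now $s=n^2/(2k)$, asymptotically the expected number of coinciding pairs under $\HH$.

\begin{theorem}\label{verysparse}
Assume \textbf{A2}, $n/k\to0$ and $s\to\infty$, and let $\rho=\int r^2G(dr)>1$. Then $I\sim s\phi_1(\rho)$, and $Z(T)\le(1+o_p(1))I$ for every symmetric $T$. Moreover, $\eff(\hat D_\alpha)=J_\alpha(\rho)/\phi_1(\rho)$, where $J_\alpha$ is as follows.
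\begin{enumerate}
\item If $0<\alpha<1$, then $J_\alpha(\rho)=\phi_1(\rho)$, so the efficiency is one.
\item If $\alpha=1$ and $\ln s/\ln n\to\gamma\in[0,1]$, then
\[
J_1(\rho)=\rho\ln w-w+1,\qquad w=\min(\rho,4^{1/\gamma}).
\]
The efficiency is one if and only if $\rho\le4^{1/\gamma}$, where $4^{1/0}=\infty$.
\item If $\alpha>1$ and $s^{1-1/\alpha}/\ln n\to\kappa\in[0,\infty]$, then
\[
J_\alpha(\rho)=\min_{1\le w\le\rho}\Big\{\phi_1(w)+\kappa^{-1}\big((2^\alpha-2)(\rho-w)\big)^{1/\alpha}\Big\}.
\]
This is read as $\phi_1(\rho)$ for $\kappa=0$ and as $0$ for $\kappa=\infty$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Write $\lambda=\lambda_n$, so that $s=k\lambda^2/2=n\lambda/2$. Suppose that $f$ satisfies (\ref{constraints}), that $f_2/s\to w>0$, and that $\sum_{x\ge3}xf_x=o(s)$. Then $f_x-\bar f_x=O(s)$ for $x=0,1$, so these two terms contribute $O(s^2/n)=o(s)$ to $\mathcal D(f)$. Since $\bar f_2\sim s$, (\ref{term}) gives
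\begin{equation}\label{Dsmall}
s\phi_1(w)+o(s)\le\mathcal D(f)\le s\phi_1(w)+\sum_{x\ge3}f_x\,x\ln(x/\lambda)+o(s).
\end{equation}

The $i$th factorial moment of a count, binomial or Poisson, is at most $(\lambda r_j)^i$. Hence for every fixed $a$,
\[
\sum_{x\ge3}x^akM_n(x)=O(s\lambda),\qquad\E\sum_{x\ge3}x^af_x=O(s\lambda),
\]
where $f$ is now the observed profile. Also $kM_n(2)\sim\rho s$. As $\lambda\ln(1/\lambda)\to0$, (\ref{Dsmall}) gives $I\sim s\phi_1(\rho)$.

The number of coinciding pairs $\sum_j\binom{X_j}2$ has mean $\binom n2\sum_jp_j^2\sim\rho s$. Its variance is at most this mean plus $n^3\sum_jp_j^3$, which is $O(s)$. It follows that $f_2/s\to\rho$ and $H/(h(2)s)\to\rho$ in probability. The attained level of a symmetric statistic is at least the null probability of the observed profile. So Lemma~\ref{profile} and (\ref{Dsmall}) give $Z(T)\le s\phi_1(\rho)+o_p(s)$.

Put $g=h/h(2)$ and $E_\rho=\{\sum_jg(X_j)\ge\rho s\}$. Each $J_\alpha$ is continuous, so it suffices to prove
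\[
-s^{-1}\ln\PP_\HH(E_\rho)\longrightarrow J_\alpha(\rho)\qquad\text{for every }\rho>1 .
\]

\emph{Lower bounds on the probability.} Take $f_2=\lceil ws\rceil$, with $w=\rho$ if $\alpha<1$ and any $1\le w\le\rho$ otherwise. If $w<\rho$, add one cell whose count $y$ is the least integer with $g(y)\ge(\rho-w)s$. All other cells have counts $0$ or $1$. This profile lies in $E_\rho$. Since $y=o(s)$ and $y/\lambda\le n$, Lemma~\ref{profile} and (\ref{Dsmall}) give
\[
-\ln\PP_\HH(E_\rho)\le s\phi_1(w)+y\ln n+o(s),
\]
where $y=0$ if $w=\rho$. For $\alpha=1$ we have $y\sim(\rho-w)s\ln4/\ln s$. For $\alpha>1$ we have $y\sim((2^\alpha-2)(\rho-w)s)^{1/\alpha}$. The stated choices of $w$ give $sJ_\alpha(\rho)+o(s)$ on the right.

\emph{Upper bounds on the probability.} Adding observations preserves $E_\rho$, and a $\Po_n$ variable is at least $n$ with probability at least $1/2$. Hence $\PP_\HH(E_\rho)\le2\PP^*_\HH(E_\rho)$. For $\theta\ge0$,
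\begin{equation}\label{smallmgf}
\ln\E_\HH^*e^{\theta\sum_jg(X_j)}\le s(e^\theta-1)+2s\sum_{x\ge3}\frac{\lambda^{x-2}e^{\theta g(x)}}{x!} .
\end{equation}

\emph{Case $\alpha<1$.} Here $g(x)\le Cx$, so the series in (\ref{smallmgf}) tends to zero. Markov's inequality with $\theta=\ln\rho$ gives the exponent $\phi_1(\rho)$.

\emph{Case $\alpha=1$.} Let $y$ be the least integer with $g(y)\ge\rho s$, so that $y\le s$ for large $n$. Replace $g$ by $\min(g,g(y))$. This preserves both $E_\rho$ and (\ref{smallmgf}). Take $\theta=b\ln4$ with $b\ge0$ and $b\gamma<1$. For $x\le y$, the $x$th term of the series is at most $\lambda^{x-2}(ex^{b-1})^x$.

There is $c>0$ such that $x^{b-1}\le\lambda^{c-1}$ for all $3\le x\le y$ and large $n$. This is clear for $b\le1$. For $b>1$ it follows from $\ln(1/\lambda)\sim(1-\gamma)\ln n$ and $(b-1)\gamma<1-\gamma$. The $x$th term is thus at most $\lambda^{-2}(e\lambda^c)^x$, and the terms with $3/c\le x\le y$ sum to $O(\lambda)$. Each of the finitely many earlier terms is $O(\lambda)$. The terms beyond $y$ sum to less than the term at $y$. So the series tends to zero, and Markov's inequality gives the exponent
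\[
\sup\{\theta\rho-e^\theta+1:\ 1\le e^\theta<4^{1/\gamma}\}=J_1(\rho).
\]

\emph{Case $\alpha>1$.} There is nothing to prove for $\kappa=\infty$. Otherwise $s$ is bounded by a power of $\ln n$, so $\tau=\ln(1/(\lambda s))\sim\ln n$. Let $Y=\sum_j(X_j-2)_+$. As in (\ref{smallmgf}),
\[
\ln\E_\HH^*e^{\theta f_2+\tau Y}\le s(e^\theta-1)+2s\sum_{x\ge3}s^{2-x}/x!\le s(e^\theta-1)+C .
\]
Taking $\theta=\ln w$ gives, for $w\ge1$ and $y\ge0$,
\begin{equation}\label{joint}
\PP^*_\HH\big(\max(f_2,s)\ge ws,\ Y\ge y\big)\le Ce^{-s\phi_1(w)-\tau y}.
\end{equation}
Fix $\delta>0$. For $z\ge1$ we have $(z+2)^\alpha\le(1+\delta)z^\alpha+Cz$. Since $z^\alpha$ is superadditive,
\[
(2^\alpha-2)\sum_{j:X_j\ge3}g(X_j)\le(1+\delta)Y^\alpha+CY\le(1+2\delta)Y^\alpha+C .
\]
Let $w$ be the largest point of the grid $\{1,1+\delta,\dots\}\cap[1,\rho]$ with $ws\le\max(f_2,s)$. On $E_\rho$ we then have
\[
(1+2\delta)Y^\alpha\ge(2^\alpha-2)(\rho-w-\delta)_+\,s-C .
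\]
Apply (\ref{joint}) at each of the finitely many grid points, use $\tau s^{1/\alpha}/s\to\kappa^{-1}$, and let $\delta\to0$. This gives the exponent $J_\alpha(\rho)$.
\end{IEEEproof}

\begin{example}
Let $P$ be uniform on a fraction $1/\rho$ of the cells, so that $G=(1-1/\rho)\delta_0+\rho^{-1}\delta_\rho$. For $\rho=2$ this is the example of \cite{HV10} in which all orders $\alpha\le1$ are equally efficient. When $n/k$ has a finite positive limit, none of them is efficient, because the laws $G_{\alpha,\theta}$ have no atoms. For $k\sim n\ln n$ and $\rho=100$ we have $\gamma=1$, and
\[
\eff(K)=\eff(\hat D_{1/2})=1,\qquad\eff(\hat D_1)=\frac{100\ln4-3}{100\ln100-99}\approx0.375,\qquad\eff(\hat D_2)=0 .
\]
\end{example}

The last proof shows why the order one loses its place. Under the hypothesis a single overfull cell can make $\hat D_1$ large, and for $\rho>4^{1/\gamma}$ this is the most probable way to reach the observed value. Under the alternative the same value comes from many cells with two observations. The likelihood ratio statistic does not separate these two patterns, whereas the orders $\alpha<1$ do.

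\section{Appendix: Relations to previous results}

\paragraph{Optimal tests} The benchmark of a test that knows the alternative up to relabelling is used in \cite{BCW} and goes back to the competitive testing of Acharya et al.\ \cite{ADJOP}. Theorem~\ref{general} replaces the polylogarithmic factor of \cite{BCW} by $1+\eta$ and extends the result to all hypotheses. It does so at small significance levels; fixed levels, which \cite{BCW} covers, are outside its scope.

The other results cited in the Introduction concern the worst alternative at a given distance. Barron \cite{Barron} found when both errors can decay exponentially in $n$. Gupta and Price \cite{GP} obtained sharp constants for uniformity. Dang et al.\ \cite{DMVW} optimize an additive test for a given hypothesis and distance. Zhang \cite{Zhang} determines the sample size for every hypothesis, distance and error level up to constant factors. These works also control the rate of the error of the second kind, which we only require to vanish.

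\paragraph{Sparse models} For $n/k\to\lambda$, large deviations of additive statistics were studied by Ronzhin \cite{Ronzhin}, Quine and Robinson \cite{QR} and Kolodzei \cite{Kolodzei}. Relation (\ref{LD}) and the vanishing efficiency of the Pearson statistic belong to that line of work; we proved them to keep the paper self-contained. As we recall, Kolodzei's dissertation, which we have not consulted, also constructs an optimal symmetric test from the profile for uniform $Q$ in this range. We claim no priority for that special case of Theorem~\ref{main}. Mirakhmedov \cite{Mir} compares additive statistics against alternatives that approach the hypothesis.

For $n/k\to0$, Huang and Meyn \cite{HM} found the scale $n^2/k$ and the exponent $s\phi_1(\rho)$ in a minimax setting. They proved the optimality of the coincidence test and showed that the Pearson test can have exponent zero. We know of no earlier version of the stable characterization in Theorem~\ref{stable}, or of the formulas for $J_\alpha$, $\alpha\ge1$, across the thresholds of Theorem~\ref{verysparse}.

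\paragraph{Methods} The maximization in $K$ is that of Kiefer and Wolfowitz \cite{KW}. Jiang and Zhang \cite{JZ} used it for testing in normal mixtures, and Han et al.\ \cite{HNSW} showed that it competes with permutation invariant oracles in estimation. Covering mixtures by polynomial approximation, as in Lemma~\ref{null}, is a standard idea \cite{GV}. The comparison of a permutation mixture with a product law is studied by Han and Niles-Weed \cite{HN}. What is needed here, and supplied by Lemma~\ref{mixture}, is a bound in terms of $I$ itself that holds for every alternative.

\end{document}
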